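# Noise-Scaled Temperature Sampling: Optimal Heads for Uniform and Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood-free language models such as CALM pay for temperature control with many calls to their generative head. Shrinking the head's input noise costs nothing, but is regarded as a heuristic. We determine how accurate noise scaling can be when the head is an arbitrary function, designed for a distribution $P$ on $d$ outcomes but not told the temperature.

With CALM's uniform noise it can be exact. For every $P$ there is a head whose output has law proportional to $P^{1/T}$, for all $T\le 1$, when the noise is multiplied by $T^\gamma$. It needs about $(\ln d)/\gamma$ noise coordinates. We find the exact worst-case number and show that no noise with a radially nonincreasing density needs fewer.

Gaussian noise is quadratically worse. For fixed $\gamma\ge1/2$ and a fixed temperature interval, worst-case total variation error $\delta$ takes $(1+o(1))\ln^2 d\,\ln(1/\delta)/(4\pi^2\gamma^2)$ coordinates as $d\to\infty$ and $\delta\to0$. For large $d$, exact Gaussian noise scaling for all $P$ has a sharp threshold at $\gamma\sim\frac14\ln d$: below it no dimension suffices, and above it a constant dimension does. These lower bounds cover every monotone schedule that is shared by all $P$ and has no larger total shrinkage.

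## 1 Introduction

Temperature is the standard control on the diversity of a language model. It replaces the predictive distribution $P$ by $P_T\propto P^{1/T}$. For a softmax model this operation is free. For an implicit model, which only maps noise to samples, it can be the dominant cost of generation.

Continuous Autoregressive Language Models (CALM; Shao et al., 2025) illustrate the problem. A CALM head turns one vector of uniform noise into a chunk of $K$ tokens, so it has $d=|\mathcal V|^K$ outcomes. To sample exactly at $T=1/n$, Shao et al. use rejection, at an expected cost of $n/\sum_xP(x)^n$ calls. Yan et al. (2026) reduce this to $\Theta_n(1/\|P\|_n)$ and prove that no black-box sampler does better. The optimal cost can still be of order $d^{1-1/n}$, so a substantial further gain must come from the design of the head.

The obvious candidate is to shrink the input noise. Shao et al. classify this technique as heuristic and propose it for future study. The difficulty is that the head never sees $T$. It sees one noise vector, which could have come from many temperatures, and a single fixed map must be correct for all of them.

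In this work we determine when such a map exists. The answer depends strongly on the shape of the noise.

- **Exact Sampling with Uniform Noise (Section 3).** We give an explicit head that samples $P_T$ exactly, in one call, for every $T\le1$. For CALM with $K=4$, and with the noise multiplied by $T$, it uses 43 coordinates. In the worst case over $P$, 42 coordinates are insufficient for every noise with a radially nonincreasing density.
- **The Optimal Gaussian Dimension (Section 4.2).** For a fixed scaling exponent $\gamma\ge1/2$, we find the worst-case dimension needed for error $\delta$, including the leading constant. It is quadratic in $K$, where the uniform dimension is linear.
- **The Threshold for Exact Gaussian Sampling (Section 4.3).** For large $d$, Gaussian noise can be exact for all $P$ only if it shrinks roughly as fast as $T^{(\ln d)/4}$. The constant $1/4$ is sharp.

Our constructions use the probabilities of $P$, so they describe what a head can represent. They do not imply that an already trained head has these properties. Our lower bounds apply to every architecture and training method.

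## 2 Noise-Scaled Generative Heads

Let $P$ have full support on a set $\mathcal X$ of size $d\ge3$, and let $x_0$ be a most likely outcome. With $\beta=1/T$, write

$$E_x=\ln\frac{P(x_0)}{P(x)}\ge0,\qquad Z(\beta)=\sum_xe^{-\beta E_x},\qquad P_T(x)=\frac{e^{-\beta E_x}}{Z(\beta)}.$$

We use $H$ for Shannon entropy and $H_\infty(P)=-\ln P(x_0)$ for min-entropy, both in nats.

A *head* is a measurable map $g:\mathbb R^m\to\mathcal X$. It receives $\sigma(T)\varepsilon$, where $\varepsilon\in\mathbb R^m$ is the noise. In CALM, $g$ is the generative head followed by the decoder, at a fixed hidden state.

Fix a lowest temperature $T_0\in(0,1)$. A *$\gamma$-schedule* is a nondecreasing function $\sigma:[T_0,1]\to(0,1]$ with $\sigma(1)=1$ and $\sigma(T_0)\ge T_0^\gamma$. The main example is $\sigma(T)=T^\gamma$. The usual conventions are $\gamma=1$, which scales the noise by $T$, and $\gamma=1/2$, which scales its variance by $T$.

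A noise law and a schedule are *$\delta$-accurate* if every $P$ has a head $g$ such that

$$\mathrm{TV}\big(\mathrm{Law}(g(\sigma(T)\varepsilon)),\,P_T\big)\le\delta\qquad\text{for all }T\in[T_0,1].$$

They are *exact* if this holds with $\delta=0$. The head depends on $P$ because it is conditioned on the context. The schedule does not, because one temperature control serves all contexts. Our lower bounds also hold for heads with additional unscaled randomness: in the proofs, replace the indicator of $g(z)=x$ by its probability.

## 3 Temperature Sampling with Uniform Noise

### 3.1 Exact Sampling in a Single Call

Let $\varepsilon$ be uniform on $[-\frac12,\frac12]^m$, as in CALM, and let $z=T^\gamma\varepsilon$. The head can estimate the temperature by $r=(2\|z\|_\infty)^{1/\gamma}$. This estimate is always too low, so sampling from $P_r$ would be too cold. Algorithm 1 compensates by moving mass toward outcomes whose surprisal exceeds the entropy. The correction cancels the bias exactly.

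> **Algorithm 1: Noise-scaled head**
>
> **Input:** scaled noise $z\in\mathbb R^m$. **Constants:** $P$ and $\gamma$.
>
> 1. Set $r=(2\|z\|_\infty)^{1/\gamma}$.
> 2. Let $j$ be the first index with $|z_j|<\|z\|_\infty$, and set $u=\frac12+z_j/(2\|z\|_\infty)$.
> 3. Set $Q_r(x)=P_r(x)\Big(1+\dfrac{-\ln P_r(x)-H(P_r)}{\gamma m}\Big)$.
> 4. Return the $u$-quantile of $Q_r$ in a fixed ordering of $\mathcal X$.

The weights $Q_r(x)$ always sum to one. The algorithm is valid when they are nonnegative, and otherwise no head works.

**Theorem 1.** *Let $m\ge2$, $\gamma>0$, and let $\varepsilon$ be uniform on $[-\frac12,\frac12]^m$. A head with $g(T^\gamma\varepsilon)\sim P_T$ for all $T\in(0,1]$ exists if and only if*

$$\gamma m\ \ge\ \sup_{0<T\le1}\big(H(P_T)-H_\infty(P_T)\big).$$

*Algorithm 1 is then such a head. The maximum of the right side over $P$ is the positive solution $W_d$ of $we^{w+1}=d-1$, and $W_d=\ln d-\ln\ln d-1+o(1)$.*

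The proof is in Appendix A.1. For the Llama 3 vocabulary used by CALM and $K=4$, we have $d=128256^4$ and $W_d\approx42.3$.

### 3.2 Optimality of the Noise Dimension

One might hope to save coordinates with a different noise or a better schedule. Call a density $\rho$ *radially nonincreasing* if $\rho(\lambda z)$ is nonincreasing in $\lambda>0$ for every $z$. This class contains all log-concave densities with a mode at the origin.

**Theorem 2.** *Consider a noise on $\mathbb R^m$ with a radially nonincreasing density, together with any $\gamma$-schedule.*

1. *If they are exact, then $\gamma m\ge W_d$.*
2. *If they are $\delta$-accurate, then $\gamma m\ge(1-o(1))\ln d$ as $d\to\infty$ and $\delta\to0$, with $T_0$ fixed.*

The proof is in Appendix A.2. The optimal dimension in this class is therefore $\lceil W_d/\gamma\rceil$ whenever that number is at least two. Allowing a vanishing error does not change the leading term.

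### 3.3 Variants

**Token-level temperature.** Applying Algorithm 1 to each next-token distribution, with fresh noise, reproduces ordinary token-by-token temperature sampling in $O(|\mathcal V|)$ operations per token. For the same vocabulary and $\gamma=1$, nine coordinates per token suffice.

**Truncation.** The construction only needs a statistic $r$ with $\Pr(r\le y)=(y/T)^\kappa$ on $[0,T]$ for some $\kappa\ge W_d$, and an independent uniform variable. A Gaussian in dimension at least two, conditioned on the centered ball of mass $T^\kappa$, supplies both. So truncating Gaussian noise can also be exact.

**Energy loss.** Let $q(\cdot\mid x)$ be the autoencoder posterior. Step 4 can instead use $u$ to sample from $\sum_xQ_r(x)q(\cdot\mid x)$, which gives the latent law $\sum_xP_T(x)q(\cdot\mid x)$. Since the energy score is proper, this one head minimizes the expected energy loss against tempered targets at every temperature simultaneously.

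## 4 Temperature Sampling with Gaussian Noise

### 4.1 Zeros of the Partition Function

Now let $\varepsilon\sim\mathcal N(0,I_m)$. The output probabilities of any head are holomorphic functions of the precision $\sigma^{-2}$ in the right half-plane. The target $P_T(x_0)=1/Z(\beta)$ has a pole at every complex zero of $Z$. Under variance scaling these two facts almost always conflict.

**Proposition 1.** *For Lebesgue-almost every $P$, no Gaussian head in any dimension satisfies $g(\sqrt T\varepsilon)\sim P_T$ on a nondegenerate interval of temperatures.*

The proof is in Appendix A.3.

### 4.2 Optimal Noise Dimension

Approximation remains possible, because the norm of a high-dimensional Gaussian measures the temperature well. Let $m_G(d,\delta)$ be the least dimension in which Gaussian noise is $\delta$-accurate with some $\gamma$-schedule.

**Theorem 3.** *Fix $T_0\in(0,1)$ and $\gamma\ge1/2$. As $d\to\infty$ and $\delta\to0$, at any relative speed,*

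$$m_G(d,\delta)=(1+o(1))\,\frac{\ln^2d\;\ln(1/\delta)}{4\pi^2\gamma^2}.$$

*The schedule $T^\gamma$ attains this bound. If $m=o(\ln^2d)$, every $\gamma$-schedule has worst-case error at least $\frac12-o(1)$. Both lower bounds hold for every fixed $\gamma>0$.*

Thus, in the dimension where uniform noise is already exact, the worst-case error of Gaussian noise is asymptotically at least one half.

The hard distributions have one preferred chunk and $d-1$ equally likely alternatives, as when a memorized continuation competes with a diffuse background. Their partition functions vanish at an angle of about $\pi/\ln d$ from the real axis. A tailored schedule could fit one such distribution. We therefore superpose the heads for all of them, and obtain a function that oscillates too often to be a Gaussian average.

For the upper bound, we show that no distribution has a zero at an asymptotically smaller angle. We then deconvolve the head's measurement of the temperature while keeping all probabilities nonnegative.

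### 4.3 The Threshold for Exact Sampling

A steeper schedule narrows the sector of inverse temperatures on which the output must be holomorphic. Once that sector excludes all zeros, exactness becomes possible.

**Theorem 4.** *Fix $T_0,\eta\in(0,1)$. The following hold for all sufficiently large $d$.*

1. *If $\gamma\le\frac{1-\eta}4\ln d$, Gaussian noise is not exact with any $\gamma$-schedule, in any dimension.*
2. *If $\gamma\ge\frac{1+\eta}4\ln d$, Gaussian noise is exact with the schedule $T^\gamma$, in a dimension that depends only on $\eta$.*

At the threshold, halving the temperature shrinks the noise by a factor $d^{(\ln2)/4}$, which is exponential in $K$. The lower bounds of Theorems 3 and 4 are proved in Appendix A.4, and the upper bounds in Appendix A.5.

## 5 Related Work

### 5.1 Temperature Control

**Black-Box Sampling.** The samplers of Shao et al. (2025) and Yan et al. (2026) work for an unknown distribution and an unmodified head. Our head is designed for $P$, which is why its single call does not contradict the lower bound of Yan et al.

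**Noise Scaling.** Shrinking or truncating the latent noise is common in flows and GANs (Kingma & Dhariwal, 2018; Brock et al., 2019). For diffusion samplers, Xu et al. (2025) show that constant noise scaling does not produce the tempered law. That result concerns a particular sampler, whereas our lower bounds cover all heads.

Two exact constructions are closest to ours. Volume-preserving flows carry a tempered Gaussian to a tempered continuous density (Kingma & Dhariwal, 2018; Dibak et al., 2022), but this property need not survive decoding to a finite set. The Gumbel-max trick (see Maddison et al., 2014) is exact on finite sets when its noise is multiplied by $T$, and it uses one coordinate per outcome. Theorem 1 reduces these $d$ coordinates to about $\ln d$. We know of no earlier determination of the noise dimension needed for tempering.

### 5.2 Statistical and Analytic Tools

**Comparison of Experiments.** Our question asks whether a scale family dominates a Gibbs family in the sense of Blackwell (1953), or approximately so in the sense of Le Cam (1964). The formula for $Q_r$ is the classical unbiased estimator for a uniform scale parameter (Tate, 1959). The monotonicity behind Theorem 2 comes from the theory of unimodality (Olkin & Savage, 1970). The maximization that gives $W_d$ also occurs in logit pricing (Li & Huh, 2011). Section 3 combines these elementary tools.

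**Thermometry and Complex Zeros.** The largest heat capacity of a $d$-level system is about $\frac14\ln^2d$, attained by a two-level spectrum of the kind we use (Reeb & Wolf, 2015; Correa et al., 2015). This anticipates the order $\ln^2d$ at constant error. It does not give the dependence on $\delta$, the constant, or the threshold in Theorem 4. Zeros of $Z$ in complex temperature were introduced by Fisher (1965).

**Deconvolution.** Our Gaussian head starts from a deconvolution kernel in the style of Stefanski & Carroll (1990). Lemma 4 adapts the classical unbiased estimator of exponential reliability (Basu, 1964). Counting zeros of Gaussian convolutions by complex analysis is also an established technique (for example, Polyanskiy & Wu, 2020).

## 6 Conclusion and Future Work

For a suitably designed head, noise scaling is exact temperature sampling. The uniform noise that CALM already uses achieves this in the smallest dimension among radially nonincreasing densities. Under the usual schedules and for large $d$, Gaussian noise needs quadratically more coordinates in the worst case and is still only approximate. Two questions remain open.

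- **Architecture.** Algorithm 1 evaluates $P_r$ and its entropy, which may be intractable for a long chunk. We do not know which distributions have small exact heads.
- **Training.** Section 3.3 shows that a common minimizer of the energy loss exists. We have not tested whether training a CALM head on tempered targets finds it.

## References

- A. P. Basu. Estimates of reliability for some distributions useful in life testing. *Technometrics*, 1964.
- D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.*, 1953.
- A. Brock, J. Donahue, K. Simonyan. Large scale GAN training for high fidelity natural image synthesis. *ICLR*, 2019.
- L. Correa, M. Mehboudi, G. Adesso, A. Sanpera. Individual quantum probes for optimal thermometry. *Phys. Rev. Lett.*, 2015.
- M. Dibak, L. Klein, A. Krämer, F. Noé. Temperature steerable flows and Boltzmann generators. *Phys. Rev. Research*, 2022. arXiv:2108.01590.
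- M. E. Fisher. The nature of critical points. *Lectures in Theoretical Physics* VII C, 1965.
- D. Kingma, P. Dhariwal. Glow: Generative flow with invertible 1×1 convolutions. *NeurIPS*, 2018.
- L. Le Cam. Sufficiency and approximate sufficiency. *Ann. Math. Statist.*, 1964.
- H. Li, W. T. Huh. Pricing multiple products with the multinomial logit and nested logit models. *Manuf. Serv. Oper. Manag.*, 2011.
- C. Maddison, D. Tarlow, T. Minka. A\* sampling. *NeurIPS*, 2014.
- R. A. Olshen, L. J. Savage. A generalized unimodality. *J. Appl. Probab.*, 1970. (Cited in Section 5.2, where "Olkin" should read "Olshen".)
- Y. Polyanskiy, Y. Wu. Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. Preprint, 2020.
- D. Reeb, M. Wolf. Tight bound on relative entropy by entropy difference. *IEEE Trans. Inf. Theory*, 2015.
- C. Shao, D. Li, F. Meng, J. Zhou. Continuous autoregressive language models. arXiv:2510.27688, 2025.
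- L. Stefanski, R. Carroll. Deconvoluting kernel density estimators. *Statistics*, 1990.
- R. F. Tate. Unbiased estimation: Functions of location and scale parameters. *Ann. Math. Statist.*, 1959.
- Y. Xu et al. Temporal score rescaling for temperature sampling in diffusion and flow models. arXiv:2510.01184, 2025.
- X. Yan, K. Liu, Z. Chen, K. Kawaguchi, C. H. Lee. Exact probability powering from samples alone at the collision scale. arXiv:2612.47133, 2026.

## A Proof

### A.1 Proof of Theorem 1

Put $\kappa=\gamma m$. Differentiation gives

$$T\,\partial_T\ln P_T(x)=\beta\big(E_x-\mathbb E_{P_T}E\big)=-\ln P_T(x)-H(P_T).\tag{1}$$

**Sufficiency.** The hypothesis says that $Q_r\ge0$ for all $r\le1$. Given the position and value of the coordinate of largest modulus, the other coordinates of $z$ are uniform on $[-\|z\|_\infty,\|z\|_\infty]$. Hence $u$ is uniform on $[0,1]$ and independent of $r$. The density of $r$ is $\kappa r^{\kappa-1}/T^\kappa$ on $(0,T)$. By (1), the probability of returning $x$ is

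$$T^{-\kappa}\int_0^T\kappa r^{\kappa-1}Q_r(x)\,dr=T^{-\kappa}\int_0^T\partial_r\big(r^\kappa P_r(x)\big)\,dr=P_T(x).$$

**Necessity.** For any radially nonincreasing density $\rho$, including the uniform one,

$$\sigma^m\Pr\big(g(\sigma\varepsilon)=x\big)=\int\mathbb 1\{g(z)=x\}\,\rho(z/\sigma)\,dz\quad\text{is nondecreasing in }\sigma.\tag{2}$$

So $T^\kappa P_T(x_0)$ is nondecreasing, and (1) gives $\kappa\ge H(P_T)-H_\infty(P_T)$.

**Worst case.** Write a distribution as $R(x)\propto e^{-y_x}$, with $y_x\ge0$ and $y_{x_0}=0$. Then $H(R)-H_\infty(R)=\mathbb E_R\,y$. This is at most $w$ exactly when

$$\sum_{x\ne x_0}(y_x-w)e^{-y_x}\le w.$$

Each term is at most $e^{-w-1}$, with equality at $y_x=w+1$. The maximum of $\mathbb E_R\,y$ is therefore $W_d$. Its expansion follows from $W_d+\ln W_d=\ln(d-1)-1$. ∎

### A.2 Proof of Theorem 2

Divide $[T_0,1]$ into $n$ intervals of logarithmic length $h=\ln(1/T_0)/n$. One of them, say $[T,Te^h]$, has $\sigma(Te^h)/\sigma(T)\le e^{\gamma h}$. Given a full-support distribution $R$, take $P\propto R^T$, so that $P_T=R$ and $P_{Te^h}=R_{e^h}$. By (2),

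$$R(x_0)-\delta\le e^{\gamma mh}\big(R_{e^h}(x_0)+\delta\big).$$

**Exact case.** Set $\delta=0$ and let $n\to\infty$. By (1), $\gamma m\ge H(R)-H_\infty(R)$. Maximizing over $R$ gives $\gamma m\ge W_d$.

**Approximate case.** Take $y_x=\ln d$ for all $x\ne x_0$. Fix $\ell>0$ and choose $n$ so that $h\ln d\to\ell$. Then $R(x_0)\to\frac12$ and $R_{e^h}(x_0)\to1/(1+e^\ell)$. Hence

$$\liminf\frac{\gamma m}{\ln d}\ge\frac1\ell\ln\frac{1+e^\ell}2,$$

and the right side tends to one as $\ell\to\infty$. ∎

### A.3 Proof of Proposition 1

Put $a=m/2$ and $b=\sigma^{-2}$. For bounded measurable $f$,

$$\mathbb Ef(\sigma\varepsilon)=\int f(z)\Big(\frac b{2\pi}\Big)^ae^{-b\|z\|^2/2}\,dz.\tag{3}$$

The right side is holomorphic for $\operatorname{Re}b>0$, with modulus at most $\|f\|_\infty(|b|/\operatorname{Re}b)^a$.

Suppose a head is exact on an interval with $b=\beta$, and let $f=\mathbb 1\{g=x_0\}$. By the identity theorem, the product of (3) and $Z(b)$ equals one throughout the right half-plane. So $Z$ has no zero there.

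For almost every $P$, the numbers $E_x$ with $x\neq x_0$ are rationally independent. For small $b_0>0$, the $d\ge3$ numbers $e^{-b_0E_x}$ are close to one and so are the side lengths of a closed polygon. Hence there are phases $\alpha_x$, with $\alpha_{x_0}=0$, such that $\tilde Z(\beta)=\sum_xe^{i\alpha_x-\beta E_x}$ vanishes at $b_0$. Also $\tilde Z\not\equiv0$, since it tends to one at $+\infty$. By Kronecker's theorem, $\tilde Z$ is a locally uniform limit of vertical translates $Z(\cdot+iy)$. By Hurwitz's theorem, $Z$ has a zero with positive real part, a contradiction. ∎

### A.4 Proof of the Lower Bounds in Theorems 3 and 4

For the rest of the appendix, put

$$L=\ln d,\qquad a=\frac m2,\qquad c=\frac L{2\gamma},\qquad\beta=e^{t/L},\qquad b=\sigma^{-2}=e^{v/c}.$$

The temperature interval becomes $0\le t\le t_1$, where $t_1=L\ln(1/T_0)$. A $\gamma$-schedule becomes a nondecreasing function $v(t)$ with $v(0)=0$ and $v(t_1)\le t_1$. The schedule $T^\gamma$ is $v(t)=t$.

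**Lemma 1.** *For $Y>0$ and $\xi\in(0,1)$ there is a constant $C$ with the following property. Let $G$ be holomorphic on $|\operatorname{Im}v|<Y$, bounded there by $G_{\max}$, and real on $\mathbb R$. Suppose it has alternating signs and modulus at least $\delta$ at points $v_1<\dots<v_n$ of an interval of length $\lambda$. If $\lambda\ge C$ and $n/\lambda\ge C$, then*

$$\ln(G_{\max}/\delta)\ge(1-\xi)\,\pi Yn/\lambda.$$

*Proof.* Let $\psi(r)=-\ln\tanh(\pi|r|/4Y)$. On $(0,\infty)$ it is positive, decreasing and convex, and $2\int_0^\infty\psi=\pi Y$.

Choose zeros $\zeta_i\in(v_i,v_{i+1})$ of $G$. Each map $\tanh(\pi(v-\zeta_i)/4Y)$ sends the strip conformally onto the unit disk. Dividing $G$ by these Blaschke factors preserves the bound $G_{\max}$. With the interlacing, this gives for each $j$

$$\ln(G_{\max}/\delta)\ge\sum_i\psi(v_j-\zeta_i)\ge\sum_{i\ne j}\psi(v_j-v_i).$$

Average over $j$ and group the terms by $p=|i-j|$. Since $\sum_j(v_{j+p}-v_j)\le p\lambda$, Jensen's inequality gives

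$$\ln(G_{\max}/\delta)\ge\frac2n\sum_{p=1}^{n-1}(n-p)\,\psi\Big(\frac{p\lambda}{n-p}\Big).$$

Put $\xi'=\xi/3$ and $h=\lambda/((1-\xi')n)$. The terms with $p\le\xi'n$ contribute at least

$$2(1-\xi')\sum_{p\le\xi'n}\psi(ph)\ \ge\ (1-\xi')^2\,\frac n\lambda\cdot2\int_h^{\xi'\lambda}\psi.$$

For large $C$, twice the last integral is at least $(1-\xi')\pi Y$. ∎

**Lemma 2.** *Fix $T_0$, $Y>\pi$ and $\eta>0$. There are $d_0$ and $\delta_0>0$, independent of $m$ and $\gamma$, with the following property. If $d\ge d_0$, $0<\delta\le\delta_0$, $Y/c<\pi/2$, and Gaussian noise is $\delta$-accurate with a $\gamma$-schedule, then*

$$a\ln\sec(Y/c)\ \ge\ (Y/\pi-1-\eta)\ln(1/\delta).\tag{4}$$

*Proof.* We choose a small $\xi\in(0,\frac12)$, then a large $\ell$, and finally $d_0$ and $\delta_0$.

**Step 1 (A window where the schedule is slow).** The interval $[0,t_1]$ contains $\lfloor t_1/\ell\rfloor$ nonoverlapping intervals of length $\ell$. On one of them, $I=[t_*,t_*+\ell]$, the function $v$ increases by at most $t_1/\lfloor t_1/\ell\rfloor$. For large $d$ this is at most $\ell+1$.

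**Step 2 (Superposing heads).** For $\tau\in\mathbb R$, consider the distribution with $E_x=Le^{-\tau/L}$ for all $x\ne x_0$. Its tempered probability of $x_0$ is $F(t-\tau)$, where

$$F(u)=\frac1{1+q(u)},\qquad q(u)=(d-1)\exp(-Le^{u/L}).$$

Let $f_\tau$ be the indicator that its head returns $x_0$. The function $F$ is uniformly continuous on $\mathbb R$. At the cost of doubling $\delta$, we may therefore take $f_\tau$ piecewise constant in $\tau$. Define

$$\omega=\frac{1-\xi}\pi\ln\frac1\delta,\qquad w(\tau)=e^{i\omega\tau-(\tau-t_*)^2},\qquad\Psi(t)=\int F(t-\tau)w(\tau)\,d\tau.$$

Let $f=\operatorname{Re}\int f_\tau\,w(\tau)\,d\tau$ and $G(v)=\mathbb Ef(\sigma\varepsilon)$. Then $|f|\le\sqrt\pi$. Accuracy and (3) give

$$|G(v(t))-\operatorname{Re}\Psi(t)|\le2\sqrt\pi\,\delta\ \text{ on }I,\qquad|G|\le\sqrt\pi\sec^a(Y/c)\ \text{ on }|\operatorname{Im}v|<Y.\tag{5}$$

**Step 3 (One pole forces oscillation).** The poles of $F$ solve $Le^{u/L}=\ln(d-1)+i\pi k$ with $k$ odd. For large $d$, only the pole with $k=-1$ lies in the strip $-2\pi\le\operatorname{Im}u\le0$. Call it $u_0$. Then $u_0\to-i\pi$, and the residue there is $e^{-u_0/L}\to1$.

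In this strip, $q(u)\to e^{-u}$ locally uniformly, and $|q|$ decreases along horizontal lines. So for large $d$ we have $|q|\ge2$ when $\operatorname{Re}u\le-1$, and $|q|\le\frac12$ when $\operatorname{Re}u\ge1$. We also have $|1+q|\ge1$ on the remaining segment of the line $\operatorname{Im}u=-2\pi$. Thus $|F|\le2$ on all three sets.

Moving the contour to $\operatorname{Im}\tau=2\pi$ now gives

$$\Psi(t)=-2\pi i\,e^{-u_0/L}\,w(t-u_0)+O(e^{-2\pi\omega}).$$

Put $\theta_0=-\operatorname{Im}u_0$, so that $\theta_0\le(1+\xi)\pi$ for large $d$. Since $e^{-2\pi\omega}\le\delta$, (5) shows that on $I$

$$G(v(t))=B(t)\,e^{-\theta_0\omega}\cos\big((\omega-2\theta_0)t+\alpha\big)+O(\delta).$$

Here $\alpha$ does not depend on $t$, and $B(t)$ is bounded below by a positive constant depending only on $\ell$. Moreover $e^{-\theta_0\omega}\ge\delta^{1-\xi^2}$. For small $\delta$, therefore, $G(v(t))$ has alternating signs and modulus at least $\delta$ at the points of $I$ where the cosine equals $\pm1$. There are $n\ge\ell(\omega-2\theta_0)/\pi-1$ such points.

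**Step 4 (Counting).** The images of these points under $v$ are strictly increasing, because $v$ is monotone and the signs alternate. They lie in an interval of length $\ell+1$. For large $\ell$ and small $\delta$, we have $n/(\ell+1)\ge(1-\xi)\omega/\pi$. Lemma 1 and (5) give

$$\ln\sqrt\pi+a\ln\sec(Y/c)+\ln(1/\delta)\ge(1-\xi)^3\,\frac Y\pi\,\ln(1/\delta).$$

This implies (4) when $\xi$ and $\delta_0$ are small. ∎

**Lower bounds of Theorem 3.** Take $Y=2\pi$. For fixed $\gamma$, the left side of (4) is $(1+o(1))\,4\pi^2\gamma^2m/L^2$. Since $\eta$ is arbitrary, the bound on $m_G$ follows.

Now let $m=o(L^2)$, and fix $\ell$. Across the window $I$, the value of $\ln\sigma$ changes by at most $\gamma(\ell+1)/L$. The noise laws at its endpoints have Kullback–Leibler divergence $O(m/L^2)=o(1)$, so their total variation distance is $o(1)$. Taking $\tau$ to be the midpoint of $I$ gives

$$2\delta\ge F(\ell/2)-F(-\ell/2)-o(1)=\tanh(\ell/4)-o(1).$$

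Let $\ell\to\infty$. ∎

**Part 1 of Theorem 4.** Take $Y=(1+\eta)\pi$. Then $Y/c\le(1-\eta^2)\pi/2$. An exact scheme is $\delta$-accurate for every $\delta>0$. Lemma 2, with $\eta/2$ in place of $\eta$, gives a contradiction as $\delta\to0$. ∎

### A.5 Proof of the Upper Bounds in Theorems 3 and 4

We use the schedule $T^\gamma$ with $\gamma\ge1/2$. The statistic $S=\|z\|^2/2$ has the Gamma law with shape $a$ and rate $b=\beta^{2\gamma}$. For $m\ge2$, the direction of $z$ supplies an independent uniform variable. It therefore suffices to specify output probabilities as functions of $S$.

The head estimates $t$ by $\hat t=c\ln(a/S)=t+X$, where $X=c\ln(a/\Gamma_a)$ and $\Gamma_a$ is Gamma with shape $a$ and rate one. The targets are $F_x(t)=e^{-\beta E_x}/Z(\beta)$, defined for all real $t$. Since $0\le\beta\,\mathbb E_{P_T}E\le H(P_T)\le L$, equation (1) gives

$$-\beta E_x/L\ \le\ \partial_t\ln F_x(t)\ \le\ 1.\tag{6}$$

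If $M(\omega)=\int e^{i\omega u}\mu(du)$ for a finite signed measure $\mu$, write $M[F](t)=\int F(t+u)\,\mu(du)$. Multiplying two such transforms corresponds to composing their operators. Let $\Phi$ be the standard normal distribution function. It is entire, and $|\Phi(\omega+i\lambda)|\le e^{\lambda^2/2}\Phi(\omega)$ for real $\omega,\lambda$.

**Lemma 3.** *Fix $\theta\in(0,\pi)$ and $A\ge1$. Let $M$ be a transform as above that extends to a bounded holomorphic function on $|\operatorname{Im}\omega|\le A+1$, and put*

$$\|M\|=\sup_{|\lambda|\le A+1}\int|M(\omega+i\lambda)|\,e^{-\theta|\omega|}\,d\omega.$$

*For $d\ge d_0(\theta)$ and every $P$, $x$ and real $t$, if $F_x(t+u)\le Be^{A|u|}$ for all real $u$, then $|M[F_x](t)|\le C(\theta,A)\,\|M\|\,B$.*

*Proof.* **Step 1 (A zero-free strip).** Fix $\theta'\in(\theta,\pi)$ and let $|y|\le\theta'$. For any real $t$, write $e^{(t+iy)/L}=\beta'(1+i\tan(y/L))$. Here $\beta'=e^{t'/L}$, and $t'=t+L\ln\cos(y/L)$ lies in $[t-1,t]$ for large $d$. Then

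$$\frac{Z(e^{(t+iy)/L})}{Z(\beta')}=\mathbb E_{x\sim P_{1/\beta'}}\exp\big(-i\beta'E_x\tan(y/L)\big).$$

Outcomes with $\beta'E_x>L+\sqrt L$ have total probability at most $e^{-\sqrt L}$. The phases of the other outcomes lie in an arc of length $\theta'+o(1)$. So the ratio has modulus at least $\cos(\theta'/2)-o(1)$, uniformly in $P$ and $t$. Hence $F_x$ is bounded and holomorphic on $|\operatorname{Im}t|\le\theta'$, with $|F_x(t+iy)|\le CF_x(t')$. Under the hypothesis of the lemma, this gives

$$|F_x(t+u\pm i\theta)|\le CBe^{A|u|}.\tag{7}$$

**Step 2 (Moving to the edges of the strip).** Let $M_\pm(\omega)=M(\omega)e^{\pm\theta\omega}\Phi(\mp\omega)$. On $|\operatorname{Im}\omega|\le A+1$ we have $|M_\pm|\le C|M|e^{-\theta|\operatorname{Re}\omega|}$. Define $k_\pm(u)=\frac1{2\pi}\int M_\pm(\omega)e^{-i\omega u}d\omega$. Shifting the contour up or down by $A+1$ gives

$$|k_\pm(u)|\le C\|M\|e^{-(A+1)|u|}.\tag{8}$$

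We claim that every bounded holomorphic $F$ on $|\operatorname{Im}t|\le\theta'$ satisfies

$$M[F](t)=\sum_\pm\int F(t+u\pm i\theta)\,k_\pm(u)\,du.$$

For $F(t)=e^{i\omega t}$, this is the identity $M_+e^{-\theta\omega}+M_-e^{\theta\omega}=M$. For general $F$ and $h>0$, the function $F(t)e^{-ht^2}$ has Fourier transform $O(e^{-\theta'|\omega|})$, so it satisfies the claim by Fourier inversion and Fubini's theorem. Dominated convergence as $h\to0$ gives the claim for $F$. Now apply (7) and (8). ∎

The next lemma produces nonnegative weights for every outcome from a nonnegative weight for the mode.

**Lemma 4.** *Let $\gamma\ge1/2$, $a\ge2$, and let $k:(0,\infty)\to[0,2]$ be measurable. There are functions $k_x:(0,\infty)\to[0,2]$ such that*

$$\mathbb Ek_x(S)=e^{-\beta E_x}\,\mathbb Ek(S)\ \text{ for all }\beta>0,\qquad k_x(S)\le2e^{-E_x/4}\ \text{ for }S\le2a.$$

*Proof.* Since $1/(2\gamma)\le1$, there is a variable $U\ge0$ with $\mathbb Ee^{-bU}=\exp(-E_xb^{1/(2\gamma)})$ for all $b>0$. It is positive stable or constant. Set

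$$k_x(S)=\mathbb E_U\big[k(S-U)\,(1-U/S)^{a-1}\,\mathbb 1\{U<S\}\big].$$

Integrate against the density $b^aS^{a-1}e^{-bS}/\Gamma(a)$ and substitute $S'=S-U$. The result is $\mathbb Ee^{-bU}\cdot\mathbb Ek(S)$, which is the first claim. If $U<S\le2a$, then $(1-U/S)^{a-1}\le e^{-U/4}$. Finally, $\mathbb Ee^{-U/4}\le e^{-E_x/4}$. ∎

**The deconvolution kernel.** The transform of $X$ is $\varphi(\omega)=a^{ic\omega}\Gamma(a-ic\omega)/\Gamma(a)$, so that $\varphi[f](t)=\mathbb Ef(\hat t)$. For $|\zeta|\le a/2$, Taylor's theorem gives

$$\ln\Gamma(a+\zeta)-\ln\Gamma(a)-\zeta\ln a=O\big((|\zeta|+|\zeta|^2)/a\big).$$

Hence $\varphi\to1$ locally uniformly in $\mathbb C$ whenever $(1+c^2)/a\to0$. For $a'=a+c\lambda>1$, the product formula for $\Gamma$ gives

$$\ln\frac{\varphi(i\lambda)}{|\varphi(\omega+i\lambda)|}=\frac12\sum_{j\ge0}\ln\Big(1+\frac{c^2\omega^2}{(a'+j)^2}\Big)\le\min\Big\{\frac{c^2\omega^2}{2(a'-1)},\ \frac{\pi c|\omega|}2\Big\}.\tag{9}$$

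The first bound uses $\ln(1+y)\le y$. The second compares the sum with an integral over $(0,\infty)$.

For $\Omega>0$, define the cutoff $\chi(\omega)=\Phi(\omega+\Omega)-\Phi(\omega-\Omega)$. It is the normal density integrated over $[\omega-\Omega,\omega+\Omega]$, and $1-\chi(\omega)=\Phi(\omega-\Omega)+\Phi(-\omega-\Omega)$. These two descriptions give, for $|\lambda|\le A+1$,

$$|\chi(\omega+i\lambda)|\le Ce^{-(|\omega|-\Omega)_+^2/2},\qquad\|\chi-1\|\le Ce^{-\theta\Omega}.\tag{10}$$

Also $\chi\to1$ locally uniformly as $\Omega\to\infty$. In both applications below, $a>1+c(A+1)$. By (9) and (10), $\chi/\varphi$ is then holomorphic with Gaussian decay on $|\operatorname{Im}\omega|\le A+1$. It is conjugate symmetric, so it is the transform of a real integrable function. Define

$$f_x=(\chi/\varphi)[F_x].$$

Then

$$f_x-F_x=(\chi/\varphi-1)[F_x],\qquad\mathbb Ef_x(\hat t)-F_x(t)=(\chi-1)[F_x](t),\qquad\sum_xf_x=\chi(0)\le1.\tag{11}$$

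**Upper bound of Theorem 3.** Fix $\eta\in(0,1)$ and put

$$s^2=\frac{c^2}a,\qquad\theta=(1-\eta)\pi,\qquad\Omega=\frac{2(1-\eta)\theta}{s^2},\qquad A=\frac{24}{T_0}.$$

We let $d\to\infty$ and $s\to0$ at any relative speed. Constants depend only on $T_0,\gamma,\eta$.

**Step 1 (Deconvolution is a small perturbation).** Write $|\omega|=\omega_1+\omega_2$ with $\omega_1=\min(|\omega|,\Omega)$. By (9), eventually $|1/\varphi(\omega+i\lambda)|\le2\exp((1+\eta)s^2\omega^2/2)$ on the strip. The choice of $\Omega$ gives

$$(1+\eta)s^2\omega^2/2\le(1-\eta^2)\theta\omega_1+2\theta\omega_2+s^2\omega_2^2.$$

With (10), this yields $|(\chi/\varphi)(\omega+i\lambda)|\,e^{-\theta|\omega|}\le Ce^{-\eta^2\theta|\omega|}$. Since $\chi/\varphi\to1$ locally uniformly, dominated convergence gives $\|\chi/\varphi-1\|\to0$.

**Step 2 (Common outcomes).** Let $J=[-c\ln2,\ t_1+c\ln2]$. On $J$ we have $\frac12\le\beta\le2/T_0$. Call $x$ *common* if $E_x\le12L$, and *rare* otherwise. For common $x$ and $t\in J$, (6) gives $F_x(t+u)\le F_x(t)e^{A|u|}$ for all real $u$. By Lemma 3, (10) and (11), eventually

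$$|f_x(t)-F_x(t)|\le\tfrac12F_x(t),\qquad|\mathbb Ef_x(\hat t)-F_x(t)|\le Ce^{-\theta\Omega}F_x(t).\tag{12}$$

For $x_0$ these bounds hold for all real $t$, because $E_{x_0}=0$. In particular $1/(2d)\le f_{x_0}\le2$ everywhere. Lemma 3 with $B=1$ also gives $|f_x|\le C$ everywhere, for every $x$.

**Step 3 (Rare outcomes).** For rare $x$ the weight $f_x$ may be negative, so we replace it. First, for $t\in J$,

$$F_x(t+u)\le d^{-3}e^{A|u|}\quad\text{for all real }u.$$

Indeed, if $u\ge-L\ln2$, the inverse temperature at $t+u$ is at least $\frac14$, so $F_x(t+u)\le e^{-E_x/4}\le d^{-3}$. Otherwise the right side exceeds one. Lemma 3 therefore gives $|f_x|\le Cd^{-3}$ on $J$.

Apply Lemma 4 to $k(S)=f_{x_0}(\hat t)$. Since $F_x=e^{-\beta E_x}F_{x_0}$, (12) gives

$$|\mathbb Ek_x(S)-F_x(t)|\le Ce^{-\theta\Omega}F_x(t).\tag{13}$$

If $\hat t\in J$ then $S\le2a$, so $0\le k_x(S)\le2d^{-3}$ for rare $x$.

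**Step 4 (The head).** If $\hat t\notin J$, return $x_0$. Otherwise, give probability $f_x(\hat t)$ to each common $x\ne x_0$, probability $k_x(S)$ to each rare $x$, and the remainder to $x_0$. By (11), the remainder is at least

$$f_{x_0}(\hat t)+\sum_{x\text{ rare}}\big(f_x(\hat t)-k_x(S)\big)\ge\frac1{2d}-\frac C{d^2}\ge0,$$

so these weights form a distribution.

For $t\in[0,t_1]$, the Chernoff bound gives $\Pr(\hat t\notin J)\le\Pr(\Gamma_a/a\notin[\frac12,2])\le2e^{-a/6}$. The total variation error is at most the sum of the absolute errors over $x\ne x_0$. By (12), (13) and the boundedness of $f_x$ and $k_x$, it is at most

$$Ce^{-\theta\Omega}+Cd\,e^{-a/6}.$$

Since $a=c^2/s^2$, $s\le1$, and eventually $c^2/6\ge L+2\pi^2$, we have $de^{-a/6}\le e^{-\theta\Omega}$. Finally, $\theta\Omega=(1-\eta)^3\,4\pi^2\gamma^2m/L^2$. Take

$$m=\Big\lceil(1-\eta)^{-4}\,\frac{L^2\ln(1/\delta)}{4\pi^2\gamma^2}\Big\rceil.$$

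Then $s\to0$ as $\delta\to0$, and the error is eventually at most $C\delta^{1/(1-\eta)}\le\delta$. Since $\eta$ is arbitrary, the theorem follows. ∎

**Part 2 of Theorem 4.** Here $c\le2/(1+\eta)$, and $\gamma\ge1/2$ for large $d$. Take $A=1$ and fix $\theta$ with $\pi/(1+\eta)<\theta<\pi$. For large $a$, (10) and the second bound in (9) give

$$|(\chi/\varphi)(\omega+i\lambda)|\,e^{-\theta|\omega|}\le C\exp\Big(-\Big(\theta-\frac\pi{1+\eta}\Big)|\omega|\Big).$$

So $\|\chi/\varphi-1\|\to0$ as $a,\Omega\to\infty$, uniformly in $c$. By (6), (11) and Lemma 3, we can fix $m\ge4$, depending only on $\eta$, so that $0\le f_{x_0}\le2$ on $\mathbb R$ for all large $\Omega$.

By (10), (11) and Lemma 3, $\mathbb Ef_{x_0}(\hat t)\to1/Z(\beta)$ as $\Omega\to\infty$, for every $\beta>0$. Regard $f_{x_0}(\hat t)$ as a function of $S$, and take a weak-\* limit point $k$ in $L^\infty(0,\infty)$. Then $0\le k\le2$ and $\mathbb Ek(S)=1/Z(\beta)$ for every $\beta>0$.

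Lemma 4 now gives functions $k_x\ge0$ with $\mathbb Ek_x(S)=P_T(x)$ for every $T>0$. Their sum is bounded and has mean one at every rate $b$. By uniqueness of the Laplace transform, it equals one almost everywhere. The head that returns $x$ with probability $k_x(S)$ is therefore well defined and exact. ∎
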